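\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\def\cS{\mathcal S}\def\cP{\mathcal P}\def\cZ{\mathcal Z}
\def\bE{\mathbb E}\def\bP{\mathbb P}\def\bQ{\mathbb Q}
\def\bR{\mathbb R}\def\bN{\mathbb N}\def\bK{\mathbb K}
\DeclareMathOperator{\opt}{opt}

\title{Risk sensitive portfolio optimization with proportional transaction costs in hidden Markov markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study long-run risk sensitive portfolio optimization in discrete time, with proportional transaction costs and no short selling, when returns are driven by a finite Markov chain that may be hidden. For an irreducible chain and any risk parameter $\gamma$, the ergodic Bellman equation has a bounded solution if and only if the largest log-return has finite entropic utility in every state. Neither mixing of the portfolio weights nor stability of the filter is needed. For an arbitrary finite chain and $\gamma<1$, we give a necessary and sufficient condition in terms of the communicating classes. The solution we construct yields optimal stationary strategies. It is H\"older continuous in the filter and, for $\gamma\le1$, locally $C^{1,1}$ in strictly positive weights. For an irreducible chain, the product of $\gamma$ and the optimal value has a locally H\"older derivative at interior points $\gamma<1$ of its domain.
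\end{abstract}

\section{Introduction}
The long-run risk sensitive criterion ranks a wealth process $W$ by
\begin{equation}\label{eq:intro}
\liminf_{n\to\infty}\frac1n\,\mu^\gamma(\ln W(n)),\qquad \mu^\gamma(Z):=\frac1\gamma\ln\bE[e^{\gamma Z}],\quad \mu^0(Z):=\bE[Z].
\end{equation}
It is the Kelly criterion for $\gamma=0$, and it is risk-averse for $\gamma<0$ and risk-seeking for $\gamma>0$; see \cite{BP,DL}. The basic question is whether the associated ergodic Bellman equation can be solved, since a solution gives both the optimal value and a stationary optimal strategy.

Pitera and Stettner \cite[Theorems 4.2, 4.3 and 5.3]{PS} studied this question under proportional transaction costs. They assumed that log-returns are i.i.d.\ and that each has finite mean and finite entropic utility. They solved the equation for $\gamma>0$, and for $\gamma<0$ under an additional mixing condition. Jelito and Stettner \cite[Theorem 3.10]{JS} removed the mixing condition. For i.i.d.\ log-returns with finite means and all negative exponential moments, and for $\gamma\le0$, they found a Lipschitz solution whose exponential is concave. They also proved convergence of the value as $\gamma\uparrow0$, and uniqueness under further conditions.

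Our aim is to remove the independence of returns and to find exact conditions for solvability. We let a finite Markov chain drive the returns. The investor may see the chain completely, partially or not at all, and the i.i.d.\ model is the case of one state. There are three main results.
\begin{itemize}
\item Theorem~\ref{th:main1} treats an irreducible chain and any $\gamma\in\bR$. The Bellman equation has a bounded solution exactly when $\mu^\gamma(\max_k r_k)$ is finite in every state, where $r_k$ are the log-returns. There is then a solution that is H\"older in the filter and Lipschitz in the weights. For $\gamma\le1$ it is locally $C^{1,1}$ in strictly positive weights, even if returns are discrete.
\item Theorem~\ref{th:main2} treats an arbitrary finite chain. Under the same moment condition, it gives a criterion for solvability that is sufficient for every $\gamma$ and necessary for $\gamma<1$.
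\item Theorem~\ref{th:main3} concerns the optimal value $\Lambda(\gamma)$ for an irreducible chain. At interior points $\gamma<1$ of its domain, the function $\gamma\Lambda(\gamma)$ has a locally H\"older derivative. It can have a kink at $\gamma=1$.
\end{itemize}
The exact moment condition and the two differentiability statements go beyond \cite{PS,JS} already for i.i.d.\ returns. For example, if $\gamma<0$ and there is a bank account, the other assets need no moments at all.

Dependent returns have been studied under other hypotheses. A finite observed chain without costs is treated in \cite{BHP}. With costs and a factor process, Stettner \cite{S08} assumes uniform absolute continuity of the iterated factor kernels, or conditions on diversification. Partially observed factors appear in \cite{S04}, and in \cite{Wat} for a frictionless diffusion market. We put no condition on the observations. The filter may then fail to be ergodic even though the chain is \cite{Kai}, and the Bellman operator need not be a span contraction.

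The replacement for mixing is that the investor can divide her capital among strategies designed for different hidden states. This device comes from universal portfolios \cite{Cov,BK,Sin}. Here it gives an oscillation bound and a modulus of continuity in the filter, both independent of the horizon. Example~\ref{ex:vertices} shows that solvability can fail when the capital cannot be divided. Other borrowed ideas are credited where they are used.

Section~\ref{S:form} describes the model and the Bellman equation. Section~\ref{S:disc} proves regularity of discounted values, and Section~\ref{S:van} lets the discount vanish. Section~\ref{S:red} treats reducible chains, and Section~\ref{S:gamma} studies the dependence on $\gamma$. Section~\ref{S:ex} contains examples that mark the limits of the results.

\section{Problem formulation}\label{S:form}
Let $X(0),X(1),\dots$ be a Markov chain on $E=\{1,\dots,m\}$, and let $Y(1),Y(2),\dots$ be observations in a standard Borel space. Given $X(0),\dots,X(t)$ and $Y(1),\dots,Y(t)$, with $X(t)=i$, we assume that
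\[
X(t+1)=j,\quad Y(t+1)\in dy\qquad\text{with probability }p_{ij}(y)\,\nu(dy).
\]
Every transition kernel has this form with $\sum_{i,j}p_{ij}(y)=1$: take for $\nu$ the sum over $i$ of the laws of $Y(1)$ given $X(0)=i$. The transition matrix of the chain is $P_{ij}=\int p_{ij}\,d\nu$.

The investor sees only $Y$, which may or may not reveal $X$. There are $d$ assets, and their log-return vector $r(t)\in\bR^d$ is a measurable function of $Y(t)$. We put
\[
w(t):=(e^{r_1(t)},\dots,e^{r_d(t)}),\qquad \bar r(t):=\max_k r_k(t).
\]

Let $\cP$ be the set of probability vectors on $E$, with vertices $e_i$. We write $\bP_i$ for the law given $X(0)=i$, and $\bP_\xi=\sum_i\xi_i\bP_i$. The filter $\xi(t)$, that is, the conditional law of $X(t)$ given the observations up to time $t$, satisfies $\xi(0)=\xi$ and $\xi(t+1)=\Phi(\xi(t),Y(t+1))$, where
\[
p(\xi,y):=\sum_{i,j}\xi_ip_{ij}(y),\qquad \Phi(\xi,y)_j:=\frac{\sum_i\xi_ip_{ij}(y)}{p(\xi,y)}.
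\]
We set $\Phi(\xi,y)=\xi$ if $p(\xi,y)=0$.

A position is a vector of amounts $x\in\bK:=\bR^d_+\setminus\{0\}$. We write $|x|$ for the $\ell^1$-norm and $x\cdot y$ for the coordinatewise product. Let $\cS:=\{x\in\bK:|x|=1\}$ and $\hat\pi:=(1/d,\dots,1/d)$. For cost rates $c,h\in[0,1)^d$, define
\[
\ell(x):=\sum_k\big[(1+c_k)x_k^+-(1-h_k)x_k^-\big],\qquad \tilde s:=\frac{\min_k(1-h_k)}{\max_k(1+c_k)}.
\]
The function $\ell$ is sublinear on $\bR^d$. A \emph{strategy} from $x(0)\in\bK$ is a sequence of post-trade positions $x'(t)\in\bK$, each a measurable function of $Y(1),\dots,Y(t)$, such that for every sequence of observations
\begin{equation}\label{eq:sf}
\ell(x'(t)-x(t))\le0,\qquad x(t+1)=x'(t)\cdot w(t+1).
\end{equation}
Thus one strategy can be evaluated under every prior. Its wealth before trading is $W(t):=|x(t)|$. Equality in \eqref{eq:sf} is the self-financing condition of \cite{PS}. The inequality also allows capital to be discarded, which our optimal stationary strategies never do.

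\begin{lemma}\label{lm:basic}
For $\pi,\pi'\in\cS$, let $s(\pi,\pi'):=\max\{a:\ell(a\pi'-\pi)\le0\}$.
\begin{enumerate}
\item[(i)] The function $s$ is continuous, $\tilde s\le s\le1$, and $-\ln s(\pi,\pi')\le\tilde s^{-2}|\pi-\pi'|$.
\item[(ii)] A positive linear combination of strategies is a strategy. Its initial position and its wealth are the corresponding combinations.
\item[(iii)] If a strategy from $\pi'$ has wealth $W$, then some strategy from $\pi$ has wealth at least $s(\pi,\pi')W$.
\item[(iv)] Always $W(t+1)\le W(t)e^{\bar r(t+1)}$. Rebalancing to $\hat\pi$ at time $t$ gives $W(t+1)\ge(\tilde s/d)W(t)e^{\bar r(t+1)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The expression $\ell(a\pi'-\pi)$ is jointly continuous and increases in $a$ with slope at least $\tilde s$. It is nonpositive at $a=\tilde s$ and nonnegative at $a=1$. So its root $s$ is continuous and lies in $[\tilde s,1]$. By sublinearity,
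\[
0\le\ell(-(1-s)\pi')+\ell(\pi'-\pi)\le-(1-s)\tilde s+|\pi-\pi'|.
\]
Since $-\ln s\le(1-s)/s$, this proves (i). Sublinearity also gives (ii). For (iii), multiply all post-trade positions by $s=s(\pi,\pi')$ and note that $\ell(sx'(0)-\pi)\le s\,\ell(x'(0)-\pi')+\ell(s\pi'-\pi)\le0$. Part (iv) follows from (i).
\end{proof}

Fix $\gamma\in\bR$. Let $u(a):=e^{\gamma a}/\gamma$ if $\gamma\ne0$, and $u(a):=a$ if $\gamma=0$. The entropic utility under $\bP_\xi$ is $\mu^\gamma_\xi(Z)=u^{-1}(\bE_\xi u(Z))$. We maximize \eqref{eq:intro} under $\bP_\xi$ over strategies from $\pi\in\cS$. Our moment assumption is
\begin{equation}\label{A1}\tag{A.1}
\bE_i|u(\bar r(1))|<\infty\quad\text{for every }i\in E.
\end{equation}
Equivalently, each $\mu^\gamma_i(\bar r(1))$ is a real number. Under \eqref{A1}, Lemma~\ref{lm:basic}(iv) shows that $\mu^\gamma_\xi(\ln W(n))$ is well defined in $[-\infty,\infty)$.

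\begin{remark}
For $\gamma<0$, condition \eqref{A1} holds as soon as one asset has finite entropic utility in each state. In \cite{PS} this is required of all assets, together with finite means.
\end{remark}

The state of the control problem is $z(t):=(\xi(t),x(t)/W(t))$. It lies in the compact space $\cZ:=\cP\times\cS$. With $G(x,y):=x\cdot y/\langle x,y\rangle$, the Bellman operator is
\[
Tv(\xi,\pi):=\sup_{\pi'\in\cS}\Big[\ln s(\pi,\pi')+\mu_\xi^\gamma\Big(\ln\langle\pi',w(1)\rangle+v\big(\xi(1),G(\pi',w(1))\big)\Big)\Big].
\]
A \emph{bounded solution} of the Bellman equation is a bounded Borel function $v$ on $\cZ$, together with a constant $\Lambda\in\bR$, such that $Tv$ is well defined and
\begin{equation}\label{eq:B}
\Lambda+v=Tv.
\end{equation}
For $m=1$ this is equation (2.6) of \cite{PS}. We write $\|\cdot\|$ for the supremum norm.

\begin{lemma}\label{lm:dp}
Assume \eqref{A1}. Then $T$ maps $C(\cZ)$ into itself, and for $v\in C(\cZ)$ the supremum in $Tv$ is attained by a Borel selector. The operator $T$ is monotone and commutes with adding constants, so it is nonexpansive. Moreover,
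\begin{equation}\label{eq:dp}
T^nv(\xi,\pi)=\max\mu^\gamma_\xi\big(\ln W(n)+v(z(n))\big),
\end{equation}
where the maximum is over strategies from $\pi$. It is attained by using selectors for $T^{n-1}v,\dots,v$ in turn.
\end{lemma}
\begin{proof}
Regard $w$ and $\bar r$ as functions of $y$, and put
\[
H(\xi,\pi'):=\int p(\xi,y)\,u\Big(\ln\langle\pi',w\rangle+v\big(\Phi(\xi,y),G(\pi',w)\big)\Big)\,\nu(dy).
\]
For each $y$, the integrand is continuous in $(\xi,\pi')$. This includes points where $p(\xi,y)=0$, because the second factor is bounded for fixed $y$. The argument of $u$ lies between $\bar r+\ln\min_k\pi'_k-\|v\|$ and $\bar r+\|v\|$. By Fatou's lemma and dominated convergence, $H$ is upper semicontinuous, and it is finite and continuous where $\pi'$ is strictly positive.

Let $\pi'_\epsilon:=(1-\epsilon)\pi'+\epsilon\hat\pi$. If $H(\xi,\pi')>-\infty$, then $H(\xi,\pi'_\epsilon)\to H(\xi,\pi')$ as $\epsilon\downarrow0$ by dominated convergence, since $\langle\pi'_\epsilon,w\rangle\ge(1-\epsilon)\langle\pi',w\rangle$. So the supremum in $Tv$ may be restricted to strictly positive $\pi'$, and $Tv$ is lower semicontinuous. On the other hand, the maximum of an upper semicontinuous function over a compact metric space is upper semicontinuous in the parameter and has a Borel selector \cite[Proposition 7.33]{BS}. Hence $Tv\in C(\cZ)$.

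Monotonicity and commutation with constants are clear. Formula \eqref{eq:dp} follows by backward induction, because the conditional law of $Y(t+1)$ given past observations is $p(\xi(t),y)\nu(dy)$.
\end{proof}

\section{Discounted problem}\label{S:disc}
We discount by making the horizon random, which keeps $\gamma$ fixed. Let $\lambda\in\bR$ and $\beta\in(0,1]$, and define
\[
T_\beta v:=\varphi_\beta(Tv-\lambda),\qquad \varphi_\beta(a):=u^{-1}\big((1-\beta)u(0)+\beta u(a)\big).
\]
Let $\tau\in\{0,\dots,n\}$ be independent of the market, with $\bP[\tau\ge t]=\beta^t$ for $t\le n$. The induction that proves \eqref{eq:dp} also gives
\begin{equation}\label{eq:disc}
T_\beta^n0(\xi,\pi)=\max\mu_\xi^\gamma\big(\ln W(\tau)-\lambda\tau\big).
\end{equation}

The \emph{lift} of a function $v$ on $\cZ$ is $V(\xi,x):=|x|\exp v(\xi,x/|x|)$, $x\in\bK$. For $a\in(0,2]$, let
\[
\omega(a):=\begin{cases}a^{1/(1-\gamma)},&\gamma<0,\\ a\ln(4/a),&\gamma=0,\\ a,&\gamma>0,\end{cases}
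\]
and let $\omega(0):=0$. We call $v$ \emph{regular} with constant $C$ if it has the following properties.
\begin{enumerate}
\item[(R.1)] $|v(\xi,\pi)-v(\bar\xi,\bar\pi)|\le C\,\omega(|\xi-\bar\xi|)+\tilde s^{-2}|\pi-\bar\pi|$.
\item[(R.2)] If $\gamma\le1$, then $V(\xi,\cdot)$ is concave, and
\[
V(\xi,x+\zeta)+V(\xi,x-\zeta)-2V(\xi,x)\ge-6(1-\gamma)\,a^2\,V(\xi,x)
\]
whenever $0\le a\le1/2$ and $|\zeta_k|\le ax_k$ for all $k$.
\end{enumerate}
Regularity with a given constant is preserved under uniform limits. A function that is both locally semiconcave and locally semiconvex, with linear modulus, has a locally Lipschitz gradient \cite[Corollary 3.3.8]{CS}. So for $\gamma\le1$ a regular function is locally $C^{1,1}$ in strictly positive $\pi$. Concavity of the lift was observed in \cite{JS} for i.i.d.\ returns.

\begin{theorem}\label{th:reg}
Assume \eqref{A1}. If $g=T_\beta^n0$ satisfies $\|g\|\le M$, then $g$ is regular with a constant that depends only on $M$, $m$ and $\gamma$.
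\end{theorem}
\begin{proof}
We use \eqref{eq:disc}, and call $Z=e^{-\lambda\tau}W(\tau)$ the payoff of a strategy. The Lipschitz bound in $\pi$ follows from Lemma~\ref{lm:basic}(i) and (iii).

\emph{Continuity in the filter.} Fix $\pi$ and let $\delta:=|\xi-\bar\xi|>0$. Let $Z$ be an optimal payoff for the prior $\xi$, and $Z_i$ an optimal payoff for the prior $e_i$. For $\epsilon\in(0,1/2]$, the payoff
\[
Z_\epsilon:=(1-\epsilon)Z+\frac\epsilon m\sum_iZ_i
\]
is attainable from $\pi$. It satisfies
\[
\mu^\gamma_\xi(\ln Z_\epsilon)\ge g(\xi,\pi)+\ln(1-\epsilon),\qquad b_i:=\mu^\gamma_i(\ln Z_\epsilon)\in[-M+\ln(\epsilon/m),\,M].
\]
Using it under the prior $\bar\xi$, we get
\[
u(g(\bar\xi,\pi))\ge\sum_i\bar\xi_iu(b_i)\ge u\big(g(\xi,\pi)+\ln(1-\epsilon)\big)-\delta\max_i|u(b_i)|.
\]
Since $u'$ is bounded away from zero on $[-M-1,M]$, it follows that
\[
g(\xi,\pi)-g(\bar\xi,\pi)\le2\epsilon+C\delta\max_i|u(b_i)|.
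\]
The maximum is at most $C\epsilon^\gamma$ for $\gamma<0$, at most $C\ln(1/\epsilon)$ for $\gamma=0$, and at most $C$ for $\gamma>0$. The choice $\epsilon=\frac12(\delta/2)^{1/(1+\gamma^-)}$ and symmetry in $\xi,\bar\xi$ give (R.1).

\emph{Concavity.} Let $\gamma\le1$. The lift $V(\xi,x)$ is the maximum of $\exp\mu^\gamma_\xi(\ln Z)$ over payoffs from $x$. This functional of $Z$ is homogeneous and, by the reverse Minkowski inequality, superadditive. Concavity follows from Lemma~\ref{lm:basic}(ii).

\emph{Second differences.} First, every trade $x\to x'$ extends to a linear trading rule. Put $\theta_k:=(x_k-x_k')^+/x_k$, with $0/0=0$, and
\[
\sigma(y):=\sum_k(1-h_k)\theta_ky_k,\qquad Ly:=y-\theta\cdot y+\frac{\sigma(y)}{\sigma(x)}(x'-x)^+.
\]
If $\sigma(x)=0$, then $x'=x$ and we take $L$ to be the identity. The matrix $L$ is nonnegative and $Lx=x'$. The budget constraint says that $\ell((x'-x)^+)\le\sigma(x)$. Hence $\ell(Ly-y)\le-\sigma(y)+\sigma(y)=0$ for all $y\ge0$.

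Take a strategy that is optimal from $x$, and apply its linear rules to the initial position $x+b\zeta$, where $|b|\le1$. By linearity and positivity, the payoff is $Z(1+bU)$ for a random variable $U$ with $|U|\le a$. Let $\chi(b):=\exp\mu^\gamma_\xi(\ln[Z(1+bU)])$. Then $\chi(0)=V(\xi,x)$ and $\chi(\pm1)\le V(\xi,x\pm\zeta)$. Differentiating twice gives
\[
\chi''(b)=-(1-\gamma)\,\chi(b)\operatorname{Var}_b\Big(\frac U{1+bU}\Big),
\]
where the variance is taken under the probability with density proportional to $[Z(1+bU)]^\gamma$. Therefore
\[
\chi''(b)\ge-(1-\gamma)\frac{(1+a)a^2}{(1-a)^2}\chi(0)\ge-6(1-\gamma)a^2\chi(0),
\]
which proves (R.2).
\end{proof}

\section{Vanishing discount approach}\label{S:van}
Let $g_n:=T^n0$ be the optimal value for horizon $n$, and let $a_n(i):=g_n(e_i,\hat\pi)$. For $a\in\bR^E$, write $[a]_\xi:=u^{-1}(\sum_i\xi_iu(a(i)))$. The first lemma says that knowledge of the initial state is worth a bounded amount, whatever the horizon.

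\begin{lemma}\label{lm:split}
Assume \eqref{A1}. Then $|g_n(\xi,\pi)-[a_n]_\xi|\le\ln(m/\tilde s)$ for all $n$, $\xi$ and $\pi$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lm:basic}(iii), replacing $\pi$ by $\hat\pi$ changes $g_n$ by at most $\ln(1/\tilde s)$. Every strategy from $\hat\pi$ satisfies $\mu^\gamma_i(\ln W(n))\le a_n(i)$ for all $i$. The average of the $m$ strategies that are optimal for $e_1,\dots,e_m$ satisfies $\mu^\gamma_i(\ln W(n))\ge a_n(i)-\ln m$ for all $i$. Now use $\bP_\xi=\sum_i\xi_i\bP_i$.
\end{proof}

Solvability now reduces to a statement about $m$ sequences of numbers. The use of upper and lower limits of a bounded orbit in the next proof is familiar from nonlinear Perron--Frobenius theory \cite{GG}.

\begin{proposition}\label{pr:van}
Assume \eqref{A1} and let $\Lambda\in\bR$. Equation \eqref{eq:B} has a bounded solution with constant $\Lambda$ if and only if
\begin{equation}\label{eq:good}
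\sup_n|a_n(i)-n\Lambda|<\infty
\end{equation}
for every $i\in E$. In this case $K:=\sup_n\|g_n-n\Lambda\|$ is finite, and there is a regular solution with $\|v\|\le2K$. The optimal value of \eqref{eq:intro} is $\Lambda$ for every $(\xi,\pi)$, and each Borel selector for $v$ defines an optimal stationary strategy.
\end{proposition}
\begin{proof}
If $v$ is a bounded solution, applying $T^n$ to $v-\|v\|\le0\le v+\|v\|$ gives $\|g_n-n\Lambda\|\le2\|v\|$.

Conversely, assume \eqref{eq:good}. Then $K<\infty$ by Lemma~\ref{lm:split}. Take $\lambda=\Lambda$ in Section~\ref{S:disc}. The functions $f_n:=T_1^n0=g_n-n\Lambda$ are equicontinuous by Theorem~\ref{th:reg}. So the functions $\sup_{k\ge n}f_k$ are equicontinuous and converge uniformly to $\overline f:=\limsup_nf_n$. Monotonicity gives $T_1(\sup_{k\ge n}f_k)\ge\sup_{k\ge n+1}f_k$, and hence $T_1\overline f\ge\overline f$. In the same way, $\underline f:=\liminf_nf_n$ is continuous and $T_1\underline f\le\underline f$. The closed set
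\[
\mathcal I:=\{f\in C(\cZ):\ \overline f-K\le f\le\underline f+K\}
\]
therefore contains $0$ and is invariant under $T_1$. Its elements satisfy $\|f\|\le2K$. Since $\varphi_\beta(a)$ lies between $0$ and $a$, the set $\mathcal I$ is invariant under every $T_\beta$.

For $\beta<1$, the derivative $\varphi_\beta'(a)=\beta e^{\gamma a}/(1-\beta+\beta e^{\gamma a})$ is bounded away from $1$ on $[-2K,2K]$. Thus $T_\beta$ is a contraction of $\mathcal I$, and $T^n_\beta0$ converges uniformly to a fixed point $v_\beta$. By Theorem~\ref{th:reg}, all $v_\beta$ are regular with one constant. The Arzel\`a--Ascoli theorem gives a regular uniform limit $v$ along some sequence $\beta\uparrow1$. Since $\varphi_\beta$ tends to the identity uniformly on $[-2K,2K]$, we get $v=T_1v$, which is \eqref{eq:B}.

Finally, by \eqref{eq:dp}, every strategy satisfies $\mu^\gamma_\xi(\ln W(n)+v(z(n)))\le n\Lambda+v(\xi,\pi)$, with equality for the stationary strategy of any selector. As $v$ is bounded, the last assertion follows.
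\end{proof}

Let $\Gamma$ be the set of all $\gamma$ for which \eqref{A1} holds. By H\"older's inequality, its interior $\Gamma^\circ$ is an interval, possibly empty.

\begin{lemma}\label{lm:harnack}
Let $P$ be irreducible and $\gamma\in\Gamma$. There are constants $\Lambda(\gamma)$ and $K(\gamma)$ such that $\|g_n-n\Lambda(\gamma)\|\le K(\gamma)$ for all $n$. The function $K$ can be chosen bounded on compact subsets of $\Gamma^\circ$.
\end{lemma}
\begin{proof}
Put
\[
b_i:=\mu^\gamma_i(\bar r(1)),\qquad q_{ij}:=\bE_i\big[e^{\gamma(\bar r(1)-b_i)};\,X(1)=j\big].
\]
The matrix $q$ is stochastic and has the same zero entries as $P$. Denote its rows by $q_i$ and its least positive entry by $q_*$. Since $\xi(1)$ is the conditional law of $X(1)$ given $Y(1)$,
\[
\mu_i^\gamma\big(\bar r(1)+[a_n]_{\xi(1)}\big)=\mu_i^\gamma\big(\bar r(1)+a_n(X(1))\big)=b_i+[a_n]_{q_i}.
\]
Insert Lemma~\ref{lm:split} into $a_{n+1}(i)=Tg_n(e_i,\hat\pi)$, taking $\pi'=\hat\pi$ for the lower bound. This gives
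\[
\big|a_{n+1}(i)-b_i-[a_n]_{q_i}\big|\le\ln(md/\tilde s).
\]
Nonexpansiveness gives $\|g_{n+1}-g_n\|\le\|g_1\|\le\max_i|b_i|+\ln(d/\tilde s)$. Hence
\begin{equation}\label{eq:harm}
\big|a_n(i)-[a_n]_{q_i}\big|\le K_1:=2\max_j|b_j|+2\ln(md/\tilde s).
\end{equation}

If $\gamma\le0$, Jensen's inequality gives $[a_n]_{q_i}\le\sum_jq_{ij}a_n(j)$, and we put $f:=\max a_n-a_n$. If $\gamma>0$, the inequality is reversed, and we put $f:=a_n-\min a_n$. In both cases $f\ge0$, $f$ vanishes at some state, and \eqref{eq:harm} yields $\sum_jq_{ij}f(j)\le f(i)+K_1$. So $f(j)\le(f(i)+K_1)/q_*$ whenever $P_{ij}>0$. By irreducibility, $f\le mK_1q_*^{-m}$. Lemma~\ref{lm:split} now gives
\[
\max g_n-\min g_n\le K(\gamma):=mK_1q_*^{-m}+2\ln(m/\tilde s).
\]

The sequence $\max g_n$ is subadditive and $\min g_n$ is superadditive. By Fekete's lemma they have a common linear growth rate $\Lambda(\gamma)$, and $\min g_n\le n\Lambda(\gamma)\le\max g_n$. This proves the bound. The last claim holds because $b_i$ and $q_{ij}$ are continuous in $\gamma\in\Gamma^\circ$.
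\end{proof}

\begin{theorem}\label{th:main1}
Let $P$ be irreducible and $\gamma\in\bR$. The Bellman equation \eqref{eq:B} has a bounded solution if and only if \eqref{A1} holds. In this case it has a regular solution $v$. The constant $\Lambda=\Lambda(\gamma)$ is the optimal value of \eqref{eq:intro} for every prior and initial portfolio, and each Borel selector for $v$ defines an optimal stationary strategy.
\end{theorem}
\begin{proof}
Under \eqref{A1}, combine Lemma~\ref{lm:harnack} with Proposition~\ref{pr:van}. Suppose that \eqref{A1} fails at a state $i$, and let $v$ be bounded. The random variable in the definition of $Tv(e_i,\hat\pi)$ is at most $\bar r(1)+\|v\|$ for every $\pi'$. For $\pi'=\hat\pi$ it differs from $\bar r(1)$ by a bounded amount. So $Tv(e_i,\hat\pi)$ is infinite or undefined, and $v$ is not a solution.
\end{proof}

\begin{remark}
Solutions need not be unique up to a constant. Let the chain alternate between two states, and let the observations be i.i.d.\ and independent of it. Then $|\xi_1(t)-\xi_2(t)|$ is constant in time, and any continuous function of this quantity can be added to a solution. In particular, no power of $T$ is a span contraction in this model.
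\end{remark}

\section{Reducible chains}\label{S:red}
Let $P$ be arbitrary and assume \eqref{A1}. For a communicating class $D$, let $\varrho_D$ be the spectral radius of $(P_{ij})_{i,j\in D}$. Thus $\varrho_D=1$ exactly when $D$ is closed. If $\varrho_D>0$, take a positive right eigenvector $\eta$ of this matrix. The kernel
\[
p_{ij}(y)\,\frac{\eta_j}{\varrho_D\,\eta_i}\,\nu(dy),\qquad i,j\in D,
\]
defines an irreducible market that satisfies \eqref{A1}. Denote its optimal value by $\Lambda_D$ and its expectations by $\bE^D_i$. For $i\in D$ and any nonnegative function $Z$ of $Y(1),\dots,Y(t)$,
\begin{equation}\label{eq:doob}
\bE_i\big[Z\,\eta_{X(t)};\,X(t)\in D\big]=\varrho_D^t\,\eta_i\,\bE_i^D[Z].
\end{equation}
Our second assumption is that there is $\Lambda\in\bR$ such that
\begin{equation}\label{A2}\tag{A.2}
\Lambda_D=\Lambda\ \text{ if }\varrho_D=1,\qquad \ln\varrho_D+\gamma\Lambda_D<\gamma\Lambda\ \text{ if }0<\varrho_D<1.
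\end{equation}
It holds automatically for an irreducible chain. For $d=1$ and $\gamma\ne0$, it is the classical condition for a nonnegative matrix to have a positive eigenvector \cite[Chapter 2]{BePl}.

\begin{theorem}\label{th:main2}
Let $P$ be arbitrary. If \eqref{A1} and \eqref{A2} hold, then \eqref{eq:B} has a regular solution, $\Lambda$ is the optimal value for every prior and initial portfolio, and the Borel selectors define optimal stationary strategies. Conversely, if $\gamma<1$ and \eqref{eq:B} has a bounded solution, then \eqref{A1} and \eqref{A2} hold.
\end{theorem}
\begin{proof}
The proof that \eqref{A1} is necessary did not use irreducibility, so assume \eqref{A1}. Fix $\Lambda$, and call a state \emph{good} if it satisfies \eqref{eq:good}. By Proposition~\ref{pr:van}, we must decide when all states are good. Let $R$ be the set of recurrent states. By Lemma~\ref{lm:harnack}, all states in $R$ are good exactly when the first part of \eqref{A2} holds. We assume this from now on.

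Constants below do not depend on $n$ or $t$. Given the history of $X$ and $Y$ up to time $t$, the future has law $\bP_{X(t)}$. So if $X(t)=j$ is good, the conditional entropic utility of $\ln(W(n)/W(t))$ is at most $(n-t)\Lambda+C$ for every strategy. It is at least $(n-t)\Lambda-C$ if, from time $t$, the strategy is optimal for the prior $e_j$ and the horizon $n-t$. We then say that the strategy \emph{guesses $j$ at time $t$}.

\emph{The case $\gamma=0$.} The second part of \eqref{A2} is automatic, so we must show that each $i\notin R$ is good. Let $\sigma$ be the minimum of $n$ and the hitting time of $R$. Then $\bE_i\sigma\le C$, and hence $\bE_i\sum_{t=1}^\sigma|\bar r(t)|\le C$. Conditioning at $\sigma$ gives $a_n(i)\le n\Lambda+C$.

For the lower bound, open an account for each pair $(t,j)$ with $1\le t\le n$ and $j\in E$. Give it the fraction $1/(mt(t+1))$ of the capital. It holds equal weights in the first $t$ periods and then guesses $j$. Counting only the account $(\sigma,X(\sigma))$, we obtain
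\[
a_n(i)\ge\bE_i\Big[\sum_{t=1}^\sigma\big(\bar r(t)+\ln(\tilde s/d)\big)+(n-\sigma)\Lambda-\ln\big(m\sigma(\sigma+1)\big)\Big]-C\ge n\Lambda-C'.
\]

\emph{The case $\gamma\ne0$.} Fix a class $D$ that is not closed and a state $i\in D$. For an event $A$, put
\[
F_n(A):=\opt\,\bE_i\big[(e^{-n\Lambda}W(n))^\gamma;\,A\big].
\]
Here $\opt$ is the supremum over strategies from $\hat\pi$ if $\gamma>0$, and the infimum if $\gamma<0$. The state $i$ is good exactly when $F_n(\Omega)$ is bounded away from $0$ and $\infty$. For disjoint events $A_l$ and weights $\theta_l>0$ with $\sum_l\theta_l\le1$,
\begin{equation}\label{eq:F}
\sum_l\theta_l^{\gamma^+}F_n(A_l)\le F_n\Big(\bigcup_lA_l\Big)\le\sum_l\theta_l^{-\gamma^-}F_n(A_l).
\end{equation}
For each sign of $\gamma$, one of these inequalities is immediate. The other follows by giving the fraction $\theta_l$ of the capital to a nearly optimal strategy for $A_l$.

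Let $\vartheta:=\varrho_De^{\gamma(\Lambda_D-\Lambda)}$, with $\vartheta:=0$ if $\varrho_D=0$ and $0^0:=1$. By \eqref{eq:doob} and Lemma~\ref{lm:harnack},
\begin{equation}\label{eq:stay}
C^{-1}\vartheta^t\le F_t(X(t)\in D)\le C\vartheta^t.
\end{equation}

For $t+m\le n$, let $B_t:=\{X(t)\in D,\ X(t+m)\in R\}$. We claim that
\begin{equation}\label{eq:lower}
F_n(B_t)\ge C^{-1}\vartheta^t.
\end{equation}
From each $j\in D$, the chain is in $R$ after $m$ steps with positive probability. Hence $\bE_j[e^{\gamma(\bar r(1)+\dots+\bar r(m))};X(m)\in R]>0$. Now condition at times $t+m$ and $t$, and use Lemma~\ref{lm:basic}(iv) and \eqref{eq:stay}. For $\gamma<0$ this proves the bound for every strategy. For $\gamma>0$ it proves the bound for the following strategy: act nearly optimally for \eqref{eq:stay} until time $t$, hold equal weights for $m$ periods, and then divide the capital equally among the guesses $j\in R$.

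Taking $t=0$ shows that $F_n(\Omega)$ is bounded away from zero. The events $B_0,B_m,\dots,B_{(N-1)m}$ are disjoint. If $\vartheta\ge1$, then \eqref{eq:F} with equal weights gives
\[
F_{Nm}(\Omega)\ge C^{-1}N^{1-\gamma^+}.
\]
For $\gamma<1$ this is unbounded, which proves the necessity of \eqref{A2}.

For sufficiency, assume \eqref{A2}, so that $\vartheta<1$. By induction over the classes, we may assume that all states outside $D$ that are accessible from $D$ are good. For such a state $j$ and $0\le t<n$, let $A_{t,j}:=\{X(t)\in D,\ X(t+1)=j\}$. Conditioning at times $t+1$ and $t$ gives
\[
F_n(A_{t,j})\le C\vartheta^t.
\]
For $\gamma>0$ the bound holds for every strategy. For $\gamma<0$ it holds for the strategy that acts nearly optimally for \eqref{eq:stay} until time $t$, holds equal weights for one period, and then guesses $j$.

The events $A_{t,j}$ and $\{X(n)\in D\}$ partition $\Omega$ up to a $\bP_i$-null set. Give them the weights $1/(m(t+1)(t+2))$, with $t=n$ for the last event. Then \eqref{eq:F} yields
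\[
F_n(\Omega)\le C\sum_{t\ge0}(t+2)^{2\gamma^-}\vartheta^t<\infty.
\]
So $i$ is good.
\end{proof}

\begin{remark}
For $\gamma\ge1$, inequality \eqref{eq:lower} shows that \eqref{A2} is still necessary if its strict inequality is weakened to $\le$. We do not decide the case of equality for $\gamma\ge1$.
\end{remark}

\section{Dependence on the risk parameter}\label{S:gamma}
In this section $P$ is irreducible and $\psi(\gamma):=\gamma\Lambda(\gamma)$. Differentiability of $\psi$ is the main hypothesis in the duality theorems for downside risk and upside chance in \cite[Theorems 3.1 and 3.2]{Pham}. For frictionless diffusion markets, Nagai \cite{Nag} proves it using ergodicity of the optimally controlled process, which we do not have.

We use the bounded error in Lemma~\ref{lm:harnack} instead. For uncontrolled systems, bounds of this kind are known to imply differentiability of the pressure \cite{Heu,FL}. The next lemma is a quantitative statement of this type.

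Consider a measurable space $\cZ'$ and a Markov kernel from $\cZ'$ to $\cZ'\times\bR$. Starting from $z(0)=z$ and $S_0=0$, draw $(z(n+1),S_{n+1}-S_n)$ from the kernel at $z(n)$. For $b\in(0,1]$, we call this a \emph{$b$-system} if
\begin{equation}\label{eq:system}
\bE_ze^{|S_1|}\le2\quad\text{and}\quad\bE_ze^{\theta S_n}\ge b\qquad\text{for all }z,\ n\text{ and }|\theta|\le1.
\end{equation}

\begin{lemma}\label{lm:system}
For each $b$ there are $\rho\in(0,1)$ and $C$ such that every $b$-system satisfies $\bE_z\exp(|S_n|/(Cn^\rho))\le2$ for all $z$ and all $n\ge1$.
\end{lemma}
\begin{proof}
\emph{Step 1: a uniform law of large numbers.} Jensen's inequality and the Markov property give
\begin{equation}\label{eq:ui}
\bE_ze^{L|S_n|/n}\le2^L,\qquad 0<L\le n.
\end{equation}
In particular, $\bE_z|S_n|\le n$ and $\bE_zS_n^2\le2n^2$. The sequence $\alpha_n:=\inf_z\bE_zS_n$ is superadditive. Let $\alpha:=\lim_n\alpha_n/n$.

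Cut $[0,n]$ into blocks of length $k$ and a remainder. The increment of $S$ over each block has conditional mean at least $\alpha_k$. The centred increments are martingale differences with second moments at most $2k^2$. Letting first $n$ and then $k$ tend to infinity, we get
\begin{equation}\label{eq:neg}
\sup_z\bE_z(S_n/n-\alpha)^-\to0.
\end{equation}
Choose $z_n$ with $\bE_{z_n}S_n\le\alpha_n+1$. By \eqref{eq:neg}, $\bE_{z_n}|S_n/n-\alpha|\to0$. Together with the uniform integrability given by \eqref{eq:ui}, this implies
\[
b\le\lim_n\bE_{z_n}e^{LS_n/n}=e^{L\alpha}\qquad\text{for every }L>0.
\]
So $\alpha\ge0$, and $\sup_z\bE_z(S_n/n)^-\to0$. The same argument applies to $-S$, so $\sup_z\bE_z|S_n|/n\to0$. Using \eqref{eq:ui} again, we see that for all large $k$,
\begin{equation}\label{eq:half}
\sup_z\bE_ze^{2|S_k|/k}\le2.
\end{equation}

\emph{Step 2: one block length for all systems.} There is $k\ge3$, depending only on $b$, such that \eqref{eq:half} holds in every $b$-system. Otherwise, choose for each $k\ge3$ a $b$-system in which it fails. Their disjoint union is a $b$-system in which it fails for all $k\ge3$, contrary to Step 1.

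\emph{Step 3: iteration.} With this $k$, the process $(z(kn),2S_{kn}/k)_{n\ge0}$ is again a $b$-system. Let
\[
N(n):=\inf\{a>0:\ \textstyle\sup_z\bE_ze^{|S_n|/a}\le2\}.
\]
Induction gives $N(k^j)\le(k/2)^j$. The function $N$ is subadditive, by convexity of the exponential and the Markov property. Expanding $n$ in base $k$ gives $N(n)\le3kn^\rho$ with $\rho:=\log_k(k/2)$.
\end{proof}

In the next proof, the change of measure is the myopic probability of \cite{GR}. Convexity of $\psi$ is known in frictionless markets, where it is also obtained by mixing strategies \cite[Section 3]{Pham}.

\begin{theorem}\label{th:main3}
Let $P$ be irreducible. Then $\psi$ is convex on $\Gamma^\circ$ and differentiable on $\Gamma^\circ\cap(-\infty,1)$. For each compact interval $I\subset\Gamma^\circ\cap(-\infty,1)$, there are $\alpha>0$ and $C$ such that
\[
|\psi'(\delta)-\psi'(\gamma)|\le C|\delta-\gamma|^\alpha,\qquad\gamma,\delta\in I.
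\]
\end{theorem}
\begin{proof}
Take three parameters in $\Gamma^\circ$ and average their optimal strategies for horizon $n$. By Lemma~\ref{lm:harnack}, the resulting wealth satisfies $\ln\bE_\xi W(n)^\delta=n\psi(\delta)+O(1)$ at each of the three parameters $\delta$. The left side is convex in $\delta$, so $\psi$ is convex.

Choose a compact interval $I'\subset\Gamma^\circ\cap(-\infty,1)$ whose interior contains $I$. Let $\gamma\in I$, and let $\kappa$ be a subgradient of $\psi$ at $\gamma$. All constants below depend only on the market, $I$ and $I'$.

Let $v$ be the regular solution from Proposition~\ref{pr:van}. By Lemma~\ref{lm:harnack}, $\|v\|\le C$. Let $x^*$, $W^*$ and $z^*$ be the position, wealth and state of a stationary selector strategy started at $z=(\xi,\pi)$. Define
\[
S_n:=\ln W^*(n)+v(z^*(n))-v(z)-n\kappa,\qquad L_n:=\exp\big(\gamma(S_n+n\kappa)-n\psi(\gamma)\big).
\]
By \eqref{eq:B}, $L_n$ is a product of positive one-step factors with conditional mean one. Let $\bE^\bQ_z$ denote expectation with density $L_n$ on the first $n$ observations. Under this measure, $(z^*(n),S_n)$ is generated by a Markov kernel as above. We shall show that a multiple of $S$ satisfies \eqref{eq:system}.

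\emph{Step 1: comparison with other strategies.} Every strategy from $\pi$ satisfies
\begin{equation}\label{eq:num}
\bE_z^\bQ\big[W(n)/W^*(n)\big]\le C.
\end{equation}
Indeed, let $U:=V(\xi(n),x(n))/V(\xi(n),x^*(n))$. Apply \eqref{eq:dp} to the strategy $(x^*+\epsilon x)/(1+\epsilon)$. Since $V(\xi,\cdot)$ is concave and homogeneous, we obtain
\[
\bE^\bQ_z\,u(\ln(1+\epsilon U))\le u(\ln(1+\epsilon)).
\]
Subtract $u(0)$, divide by $\epsilon$, and let $\epsilon\downarrow0$. Fatou's lemma gives $\bE_z^\bQ U\le1$, and \eqref{eq:num} follows because $v$ is bounded.

\emph{Step 2: an exponential moment.} Let $\Delta:=\bar r(1)-\ln W^*(1)\ge0$. Applying \eqref{eq:num} to the equal-weight strategy gives $\bE_z^\bQ e^\Delta\le C$. Also $L_1\le Ce^{\gamma\bar r(1)+|\gamma|\Delta}$. Splitting according to whether $\Delta\ge\epsilon|\bar r(1)|$, we get
\[
\bE^\bQ_ze^{\epsilon|\bar r(1)|}\le\bE^\bQ_ze^\Delta+C\,\bE_\xi e^{\gamma\bar r(1)+\epsilon(1+|\gamma|)|\bar r(1)|}.
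\]
For small $\epsilon$ the right side is uniformly bounded, since $I\subset\Gamma^\circ$. Now $|S_1|\le|\bar r(1)|+\Delta+C$. By the Cauchy--Schwarz and Jensen inequalities, there is $\epsilon_0>0$ with $\bE^\bQ_ze^{\epsilon_0|S_1|}\le2$ for all $z$.

\emph{Step 3: comparison of risk parameters.} For $\delta\in I'$, put
\[
\theta(\delta):=\frac{\delta-\gamma}{1-\delta^+},\qquad \mathcal R(\delta):=\psi(\delta)-\psi(\gamma)-\kappa(\delta-\gamma)\ge0.
\]
We claim that
\begin{equation}\label{eq:key}
n\mathcal R(\delta)\le C+(1-\delta^+)\ln\bE_z^\bQ e^{\theta(\delta)S_n}.
\end{equation}
Take $W=W^*$ if $\delta\le0$. If $\delta>0$, take $W$ optimal for the parameter $\delta$ and horizon $n$. In both cases, Lemma~\ref{lm:harnack} and the definition of $L_n$ give
\[
e^{n\psi(\delta)}\le C\,\bE_\xi W(n)^\delta\le C'e^{n\psi(\gamma)+n\kappa(\delta-\gamma)}\,\bE_z^\bQ\Big[\Big(\frac{W(n)}{W^*(n)}\Big)^\delta e^{(\delta-\gamma)S_n}\Big].
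\]
For $\delta\le0$ this is \eqref{eq:key}. For $0<\delta<1$, apply H\"older's inequality with exponents $1/\delta$ and $1/(1-\delta)$, and then \eqref{eq:num}.

\emph{Step 4: conclusion.} The function $\theta$ is continuous, has the sign of $\delta-\gamma$, and satisfies $|\theta(\delta)|\ge|\delta-\gamma|$. After decreasing $\epsilon_0$, its range on $I'$ contains $[-\epsilon_0,\epsilon_0]$. Since $\mathcal R\ge0$, Steps 2 and 3 show that $(z^*(n),\epsilon_0S_n)$ is a $b$-system, with $b$ independent of $\gamma$ and $\kappa$.

By Lemma~\ref{lm:system}, there is $\epsilon_1>0$ such that the expectation in \eqref{eq:key} is at most $2$ whenever $n^\rho|\delta-\gamma|\le\epsilon_1$. For $\delta\in I'$ with $0<|\delta-\gamma|\le\epsilon_1$, take the largest such $n$. Then
\[
0\le\psi(\delta)-\psi(\gamma)-\kappa(\delta-\gamma)\le C|\delta-\gamma|^{1/\rho}.
\]
Hence $\psi'(\gamma)$ exists and equals $\kappa$. If also $\delta\in I$, add the same inequality with $\gamma$ and $\delta$ exchanged. This gives the H\"older bound with $\alpha=1/\rho-1$ for nearby points, and therefore on all of $I$.
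\end{proof}

The proof does not give an explicit value of $\alpha$.

\section{Examples}\label{S:ex}
All examples have two assets. The first three have no transaction costs.

\begin{example}[The capital must be divisible]\label{ex:vertices}
Let $X(1),X(2),\dots$ be independent and uniform on $\{1,2\}$. The observation $Y(t)$ tells whether $X(t)=X(t-1)$. It also contains a signal that equals $X(t-1)$ with probability $0.9$, with independent errors. The asset named by the signal has gross return $2$, and the other has gross return $1$. Let $\gamma=-3$. Theorem~\ref{th:main1} applies.

Now force the investor to hold one asset at a time. If $X(0)$ is known, she knows every $X(t)$ and attains $\bE W(n)^\gamma=(0.1+0.9/8)^n=0.2125^n$. Under the uniform prior, fix a strategy and condition on the times at which the chain switches. There is a sequence of signals on which the strategy always holds the worse asset. For some $k$, its conditional probability is
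\[
\tfrac12\big(0.9^k\,0.1^{n-k}+0.1^k\,0.9^{n-k}\big)\ge0.3^n.
\]
So $\bE W(n)^\gamma\ge0.3^n$. The optimal value depends on the prior, and the restricted Bellman equation has no bounded solution.
\end{example}

\begin{example}[An infinite hidden state space]
Let $X(1),X(2),\dots$ be independent and uniform on the compact group $\{0,1\}^{\bN}$, and let $\sigma$ be the shift. The observation $Y(t)$ consists of $X(t)+\sigma X(t-1)$ and the first digit of $X(t-1)$. The asset named by this digit has gross return $2$, and the other has gross return $1$.

If $X(0)$ is known, the investor recovers every $X(t)$ and attains $W(n)=2^n$. If $X(0)$ is uniform, then by induction $X(t)$ is uniform and independent of $Y(1),\dots,Y(t)$. In that case $\bE W(n)\le(3/2)^n$ for every strategy. So for $\gamma\le1$ the value depends on the prior and there is no bounded solution, although the hidden chain is i.i.d.\ and the returns are bounded.
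\end{example}

\begin{example}[The H\"older exponent in the filter is sharp for $\gamma<0$]
Let $X(1),X(2),\dots$ be independent and uniform on $\{1,2\}$. Let $\zeta(t)\ge0$ be i.i.d., independent of $X$, with $\bP[\zeta>a]=1/(1+a)$. Put $Y(t)=(X(t-1),\zeta(t))$. Asset $X(t-1)$ has log-return $0$, and the other has log-return $-\zeta(t)$. Then $\bar r=0$, so \eqref{A1} holds.

Here $\xi(1)$ is always uniform and solutions do not depend on $\pi$. So every bounded solution equals $T0$ plus a constant. Let $\gamma<0$ and $\xi=(1-\delta,\delta)$. Then
\[
e^{\gamma T0(\xi)}=\inf_{a\in[0,1]}\big[(1-\delta)\phi(1-a)+\delta\phi(a)\big],\qquad\phi(a):=\bE\big(a+(1-a)e^{-\zeta}\big)^\gamma.
\]
The function $\phi$ is nonincreasing and $\phi(1)=1$. It satisfies $\phi(1-a)\ge1+a/C$ and $\phi(a)\ge(2a)^\gamma/(1+\ln(1/a))$. Consider separately $a\ge\delta^{1/(1-\gamma)}$ and $a<\delta^{1/(1-\gamma)}$. For small $\delta>0$ we get
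\[
e^{\gamma T0(\xi)}-e^{\gamma T0(e_1)}\ge\frac{\delta^{1/(1-\gamma)}}{C\ln(1/\delta)}.
\]
So no solution is H\"older with an exponent larger than $1/(1-\gamma)$.
\end{example}

\begin{example}[Regular solutions need not be $C^2$]
Let $m=1$, $\gamma=0$ and $c_k=h_k=0.1$, so that $\tilde s=9/11$. Let $w(t)$ equal $(9,1)$ or $(1,9)$ with equal probabilities. Every buy-and-hold strategy has value $\ln3$, while equal weights show that $\Lambda\ge\ln(5\tilde s)>\ln3$.

Suppose that the lift $V$ of a regular solution is $C^2$ on $(0,\infty)^2$. The Bellman equation says that $V(x)$ is the maximum of
\[
H(x'):=e^{-\Lambda}\sqrt{V(9x_1',x_2')\,V(x_1',9x_2')}
\]
over trades $x\to x'$. Trading cannot increase $V$, so $\partial_1V/\partial_2V\in[\tilde s,1/\tilde s]$. Put $f(t):=V(t,1)$, $k(t):=H(t,1)$ and $\varepsilon(t):=tf'(t)/f(t)$. Then $\varepsilon/(1-\varepsilon)=t\,\partial_1V/\partial_2V$, so $\varepsilon(9t)>\varepsilon(t/9)$. By concavity of $f$,
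\[
k''(t)\le-k(t)\,\frac{(\varepsilon(9t)-\varepsilon(t/9))^2}{4t^2}<0.
\]
Where $k<f$, the function $V$ is constant along the segment of an optimal trade, and therefore $f''=0$. So $f=k$ on the open set $O:=\{f''<0\}$, and $f''=k''<0$ on its closure in $(0,\infty)$. Hence $O$ is either $(0,\infty)$ or empty.

If $O=(0,\infty)$, then never trading is optimal, which is false. If $O$ is empty, then $V(x)=\langle q,x\rangle$. Since $k''<0$, we have $H=V$ on only one ray, and every optimal trade ends on it. If this ray is an axis, buy-and-hold is again optimal. Otherwise, trades from both axes to the ray preserve $V$. This forces $q_1\le\tilde sq_2$ and $q_2\le\tilde sq_1$, which is impossible.
\end{example}

\begin{example}[A kink at $\gamma=1$]
Let $m=1$ and $w_1=1$, and let $w_2$ be nondegenerate lognormal with mean one. The costs are arbitrary, and $\Gamma=\bR$. Every wealth process is a supermartingale, so $\psi(\gamma)=0$ for $\gamma\le1$. Holding the second asset gives $\psi(\gamma)\ge\ln\bE w_2^\gamma$ for $\gamma\ge1$. The right derivative of $\psi$ at $1$ is therefore at least $\bE[w_2\ln w_2]>0$. So the restriction $\gamma<1$ in Theorem~\ref{th:main3} cannot be removed.
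\end{example}

\end{document}
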